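# A Tight Amortized Time–Garbage Trade-off for Hazard Pointers with Private Announcements, via Work-Optimal Write-All with Fetch-and-Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free data structures leave the nodes they remove to a safe memory reclamation algorithm. Meyer and Wolff showed that a small automaton, an *observer*, can be the entire contract between the two. Any implementation of the observer may then be plugged into a verified data structure. This raises the question of how cheaply an observer can be implemented. In the published implementations of hazard pointers for $P$ threads, the time per node multiplied by the number of unreclaimed nodes is quadratic in $P$.

We determine the optimal trade-off for implementations with *private announcements*, where a thread protects a node by modifying only its own memory. Consider hazard pointers with constantly many slots per thread, and allow $G$ unreclaimed nodes, for any $G$ above a constant multiple of $P$. The optimal expected amortized number of steps per call is $\Theta(1+(P\log P)/G)$. The same holds for every observer under which each thread can protect some, but boundedly many, addresses ahead of their retirement. The lower bound allows arbitrary single-word primitives. The upper bound is wait-free and uses hashing, sequence numbers, fetch-and-add, swap, and compare-and-swap. Its core is a deterministic algorithm that solves asynchronous Write-All for $m\ge P$ tasks with optimal work $O(m+P\log P)$, using fetch-and-add and compare-and-swap. To our knowledge, this bound had not been attained for all $m\ge P$ with standard single-word primitives.

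## 1 Introduction

A lock-free data structure cannot delete a node at the moment it removes it, because another thread may be about to read it. Without a garbage collector, it *retires* the node to a safe memory reclamation (SMR) algorithm. Threads *announce* which nodes they intend to access, and the SMR algorithm frees a retired node once the announcements permit it. Nodes that are retired but not yet freed are *garbage*.

Meyer and Wolff [2019] turned this division of labor into a verification method. They describe the permitted frees by an observer $\mathcal O$. If a data structure is correct against $\mathcal O$, it is correct with every implementation that satisfies $\mathcal O$ and influences it only through frees. Hazard pointers [Michael 2004] thereby become a specification that is independent of the algorithm they were introduced with.

An observer only forbids frees. An implementation that never frees anything satisfies it. What distinguishes the implementations of an observer is their cost: the time $T$ per call and the amount $G$ of garbage. With $P$ threads and constantly many hazard pointers per thread, Michael's algorithm has $T=O(1)$ amortized and $G=\Theta(P^2)$. Handing nodes over between threads gives $G=O(P)$ at the price of $T=\Theta(P)$ [Herlihy et al. 2005; Correia et al. 2021]. How much of this cost is forced by the specification?

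We answer this question for implementations with *private announcements*: an announcing thread modifies only memory set aside for it. This is the feature that lets readers of hazard pointers avoid contention. The answer is

$$T=\Theta\!\left(1+\frac{P\log P}{G}\right)$$

in expected amortized steps, for every $G$ above a constant multiple of $P$. Constant time is thus possible with $O(P\log P)$ garbage and impossible with asymptotically less. Linear garbage costs $\Theta(\log P)$ steps per call. The answer is the same for all observers that are *local*, *non-trivial*, and *bounded* in the sense of Section 3.

The obstacle to a tight bound is a classical problem. To share one scan of the announcements, threads have to complete a set of small tasks although any thread may stall. This is the Write-All problem [Kanellakis and Shvartsman 1992]. With $P$ tasks and $P$ threads it requires $\Omega(P\log P)$ steps [Buss et al. 1996]. The best upper bounds we know against an adaptive scheduler are $O(P\log^3P)$ with randomization and $O(P\log^7P)$ without, both for read/write registers [Alistarh et al. 2012]. We close this gap for machines with fetch-and-add and compare-and-swap.

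Our contributions are the following:

- **§4** proves $T\cdot G=\Omega(P\log P)$ for every local, non-trivial observer and every implementation with private announcements whose calls terminate when run alone.
- **§5** gives a deterministic algorithm that completes every job of a stream within $O(P\log P)$ further constant-time calls. It solves Write-All with optimal work.
- **§6** builds a wait-free implementation that meets the lower bound for all bounded observers.

We illustrate the ideas in §2, fix the model in §3, discuss related work in §7, and conclude in §8. Appendix A contains the proofs.

## 2 The Approach on an Example

Consider hazard pointers with one *slot* per thread. A thread protects an address by writing it to its slot. The observer forbids freeing an address that some thread has protected without interruption since before it was retired. An address may therefore be freed once every slot has been seen to hold something else after the retirement.

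In Michael's algorithm, each thread collects the nodes it retires and scans all slots on its own. A scan takes $P$ steps, so a thread collects about $P$ nodes to pay for it. All threads do so, which leaves $P^2$ nodes unreclaimed. To do better, threads have to share both the garbage and the scan.

### 2.1 The Cost of a Shared Scan

The scan cannot be left to one thread, which may stall. Dividing it among the threads does not make it linear either. A scheduler can stop every thread just before it reads an unread slot, and then release those that aim at the more popular half of these slots. Half of the threads take a step, and half of the slots remain unread. This can be repeated $\log P$ times. No node retired in the meantime can be freed, since the owner of an unread slot might be protecting it.

**Theorem 2.1 (Proven by Theorem 4.1).** *Hazard pointers with private announcements require $T\cdot G=\Omega(P\log P)$, provided calls terminate when run alone.*

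### 2.2 Recovering the Work of Stalled Threads

To meet this bound, a thread may spend only constant time on finding a task. We let threads draw numbered *tickets* from a counter, and the number determines the task. Tickets are grouped into *levels* of size $\Theta(P)$. Only $P$ threads exist, so most tickets of a level are finished when the next level begins.

The unfinished tickets are the difficulty. A thread that notices one can be stalled before it tells anybody. The number of threads responsible for an unfinished ticket must therefore grow even if none of them acts. We achieve this by connecting consecutive levels with an expander and letting every ticket *watch* its neighbors in the previous level. To hide one ticket, the scheduler has to stall its watchers, then their watchers, and so on. It runs out of threads after $O(\log P)$ levels.

A thread that gets through sees only the end of a chain of stalled tickets. If every thread followed its chain, a level could cost $P\log P$ steps and the scan $P\log^2P$. So a thread goes back just one link. It then leaves *requests* for tickets of the next level to continue. These can be stalled again, and the scheduler can start chains that lead to no unfinished task.

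We control both effects with one rule. A ticket that is $j$ levels old needs about $2^j$ helpers to count as recovered, and it admits only twice that many. The first half of the rule makes old tickets expensive to hide. The second half keeps the number of requests per level linear.

**Theorem 2.2 (Proven by Theorem 6.1).** *With hashing, sequence numbers, fetch-and-add, swap, and compare-and-swap, hazard pointers with constantly many slots per thread have a wait-free implementation with private announcements, $O(P\log P)$ garbage, and constant expected amortized time.*

## 3 Observers and Their Implementations

**Threads and memory.** A fixed number $P\ge4$ of asynchronous threads share a sequentially consistent memory. A *step* is the invocation of a call, an atomic operation on one shared word, or a `free`. Local computation is not counted. The scheduler is *adaptive*. It sees all states and past coin flips, and it chooses both the calls and the order of steps.

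The lower bound allows words of any size and arbitrary read-modify-write operations. The algorithms use reads, writes, fetch-and-add (`FAA`), `SWAP`, and compare-and-swap (`CAS`). Their words hold a constant number of addresses and counters, and counters do not overflow.

**Histories.** An SMR interface consists of `retire` and of *announcing* functions such as `protect` and `unprotect`. None of them returns a value. A *history* lists the events of entering a call, exiting a call, and freeing an address. An address is *garbage* from the moment `retire` is entered for it until it is freed. As in [Meyer and Wolff 2019], clients do not retire garbage. An implementation *satisfies* an observer if the observer allows all its histories, for all coin flips.

We need only a few properties of the set of allowed histories.

**Definition 3.1 (Local Observers).** An observer is *local* if there is a predicate "thread $t$ *defers* the garbage address $a$" with two properties.

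1. It depends only on the subsequence of the history formed by the announcing events of $t$ and the retirements and frees of $a$.
2. A history is allowed exactly if every freed address is garbage and deferred by no thread when it is freed.

A local observer is *non-trivial* if for all $t$ and $a$ there is a sequence of announcing calls with the following effect. If $t$ completes these calls while $a$ is not garbage, and makes no other announcing calls, then $t$ defers $a$ after its next retirement.

For a sequence $\sigma$ of announcing events of $t$, let $C_t(\sigma)$ be the set of addresses that $t$ defers after some history in which its announcing events are $\sigma$.

**Definition 3.2 (Bounded Observers).** A local observer is *$k$-bounded* if

1. a thread that defers $a$ has done so ever since the latest retirement of $a$,
2. entering a call never adds an address to $C_t$, and
3. $|C_t(\sigma)|\le k$ for all $t$ and $\sigma$.

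**Example 3.3.** In the hazard pointer observer $\mathcal O_{Base}\times\mathcal O_{HP}$ of Meyer and Wolff, $t$ defers $a$ if a call `protect(a,i)` of $t$ exited before $a$ was retired and $t$ has not since entered a call that changes slot $i$. With $k$ slots per thread, this observer is local, non-trivial, and $k$-bounded. So is the variant that lets a protection move between the slots of a thread. Their observer for epoch-based reclamation is local and non-trivial, but not bounded.

**Definition 3.4 (Private Announcements).** An implementation has *private announcements* if there are pairwise disjoint sets of words $A_t$, one per thread, such that the announcing calls of $t$ modify only $A_t$ and do not use the allocator.

Announcing calls may read any word, and `retire` is unrestricted.

**Cost.** An implementation has *garbage bound* $G$ if at most $G$ addresses are ever garbage at once. Whenever we discuss a bound $G$, we assume that there are more than $2G$ addresses. It has *amortized time* $T$ if there is a constant $c$ such that every scheduler making at most $q$ calls causes at most $Tq+c$ steps in expectation. Our algorithms achieve $c=0$. It is *solo-terminating* if, from every reachable state, a call that runs alone terminates with probability one.

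## 4 Hiding Announcements

Our first result shows that deferring frees has a price even if no thread ever asks for it. An implementation cannot know that a thread is idle without looking at the memory of that thread.

**Theorem 4.1 (Lower Bound).** *Let $R$ be a solo-terminating implementation with private announcements that satisfies a local, non-trivial observer. Suppose that in computations without announcing calls, $R$ has garbage bound $G$ and amortized time $T$. Then*

$$T\cdot G\ \ge\ \frac P4\,\Big\lfloor\log_2\frac P2\Big\rfloor .$$

The theorem does not require the observer to be bounded. It also applies to epoch-based schemes that advance the global epoch inside `retire`. The proof is in Appendix A.1.

## 5 Taming Stalled Threads

Let `job(0)`, `job(1)`, … be procedures that may be executed repeatedly and concurrently. We construct a function `next()` that draws a ticket $0,1,2,\dots$ and does a constant amount of work. Its guarantee is that `job(x)` has been completed before ticket $x+\Delta$ is drawn, where $\Delta=O(P\log P)$.

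### 5.1 Levels, Watchers, and Requests

We use the following standard expanders. A derivation from the theorem of Gabber and Galil [1981] is in Appendix A.2.

**Lemma 5.1.** *There is a constant $D\ge2$ such that for every perfect square $N$ there is an explicit $D$-regular multigraph on $N$ vertices in which every set $S$ of at most $N/64$ vertices has at least $16|S|$ neighbors.*

Let $N$ be the least perfect square with $N\ge2^{14}DP$, and put

$$H=\lceil\log_2P\rceil+5,\qquad \Delta=(H+1)N .$$

Ticket $x$ has *level* $\mathrm{lvl}(x)=\lfloor x/N\rfloor$ and *position* $x\bmod N$. The level of a call is the level of its ticket. The list `wards(x)` contains the $D$ tickets of the previous level whose positions are adjacent to that of $x$, with multiplicity. It is empty at level 0. We say that $x$ *watches* its wards. *Round* $r$ is the time during which the most recently drawn ticket has level $r$.

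Figure 1 gives the algorithm. A call executes its own job and posts requests for those of its wards that are not marked as done. If its ticket carries a request for an older ticket $y$, it tries to *help* $y$. Finally it marks its own ticket.

The helpers of $y$ in one round share two counters. The counter `In` limits how many are admitted. An admitted helper executes the job of $y$ and posts requests for $y$ and for everything $y$ was responsible for. The counter `Out` records how many helpers have done so. Ticket $y$ is marked once there are enough of them.

```
shared Next, Tail, Pin[0..N-1], In[0..N-1], Out[0..N-1]   // initially 0
shared tagged Req[·], Done[·], Lead[·]   // indexed by tickets mod (H+2)N

next():
 1   x = FAA(Next,1);  r = lvl(x)
 2   job(x)
 3   for z in wards(x): if not marked(z): post(z,64)
 4   y = request(x)
 5   if y != ⊥ and r-lvl(y) <= H and not marked(y): help(y)
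 6   agree(Done[x], true)
 7   return x

help(y):
 8   w = 2^(r-lvl(y));  p = x mod N
 9   if FAA(Pin[p],1) != 0: abort
10   check();  In[p] = 0;  Out[p] = 0;  FAA(Pin[p],-1)
11   p = agree(Lead[y], p)
12   FAA(Pin[p],1);  check()
13   if FAA(In[p],1) < 16w:
14       job(y)
15       for z in wards(y), request(y), y: post(z,8)
16       if FAA(Out[p],1)+1 >= 8w: agree(Done[y], true)
17   FAA(Pin[p],-1)

agree(X,v):
18   repeat twice:
19       old = X;  check();  if old.tag < r: CAS(X, old, (r,v))
20   return X.val

post(z,c):   if z != ⊥: repeat c times:
                 agree(Req[(r+1)N + (FAA(Tail,1) mod N)], z)
request(y):  (s,z) = Req[y];  return (z if s == lvl(y)-1 else ⊥)
marked(z):   return Done[z].tag >= lvl(z)
check():     if lvl(Next-1) != r: abort
```

**Figure 1.** The job stream. `FAA` returns the old value. A tagged word holds a pair (tag, value) and has initial tag $-2$. The command `abort` undoes the call's pending increment of `Pin`, if any, and returns `x` from `next`.

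### 5.2 Reusing the Bookkeeping

The algorithm runs forever in $O(P\log P)$ words, so a stalled call may wake up when its words serve other tickets. Two mechanisms make this harmless. Tagged words are written only by `agree`, which fixes one value per round. Counters cannot be protected by tags, since `FAA` is unconditional. A call therefore *pins* a pair of counters before it uses them, and a call that finds its own pair pinned gives up.

**Definition 5.2.** A ticket $x$ is *settled* once a `CAS` inside `agree(Done[x], true)` has succeeded on its behalf. Before that, it is *open*. A call that executes the test in Line 13 during its own round is *admitted* if the test succeeds, and *rejected* otherwise. We apply these two words to its ticket as well.

**Lemma 5.3 (Bookkeeping).** *The following hold for every round $r$.*

1. *A tagged word receives at most one value with tag $r$. If a call of level $r$ completes `agree` in round $r$, the word then has tag $r$ and that value is returned.*
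2. *In round $r$, and for $r-H\le\mathrm{lvl}(x)\le r$, `marked(x)` holds exactly if $x$ is settled. A request stored for $x$ has not been overwritten.*
3. *All calls of level $r$ that reach Line 13 for the same $y$ in round $r$ use one pair of counters. From its reset to the end of the round, this pair counts exactly their increments.*
4. *At most $2P$ tickets of level $r$ are open at the end of round $r$.*

### 5.3 Bounded Lag

The *weight* of ticket $x$ in round $r$ is $w_r(x)=2^{\,r-\mathrm{lvl}(x)}$. It doubles with every round. The weight of a set is the sum of the weights of its elements. We define

$$\Psi_r=\text{the $w_r$-weight of the tickets of level at most $r$ that are open at the end of round $r$},$$

and $\Psi_{-1}=0$. Our goal is to show $\Psi_r\le16P$, which leaves no room for an old open ticket.

**Definition 5.4 (Carriers).** Ticket $x$ is a *carrier* of $z$ if the request $(\mathrm{lvl}(x)-1,z)$ is in `Req[x]` when round $\mathrm{lvl}(x)$ begins, or if the call that drew $x$ reads this request in Line 4 during that round.

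A ticket is a carrier of at most one ticket. The next lemma says that a small potential leaves enough space for all requests.

**Lemma 5.5 (Capacity).** *Let $\Psi_{r-1}\le16P$. Then every request whose posting is completed in round $r$ by a call of level $r$ obtains a carrier of its own at level $r+1$. In that round, the age test of such calls in Line 5 fails only for settled tickets.*

Responsibility for an open ticket is never lost. It rests with its watchers until one of them is settled, and with its carriers from then on.

**Lemma 5.6 (Cover).** *Let $\Psi_s\le16P$ for all $s<r$. Suppose that, at the end of round $r$, ticket $z$ is open and one of its watchers is settled. Then the carriers of $z$ of level at most $r+1$ that are open at that time weigh at least 16 times as much as $z$.*

In both cases an open ticket is much lighter than the open tickets responsible for it. This outweighs the doubling.

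**Lemma 5.7 (Contraction).** *For every completed round $r$ we have $\Psi_r\le16P$.*

We arrive at the main result of this section.

**Theorem 5.8 (Bounded Lag).** *The algorithm of Figure 1 is deterministic and uses $O(P\log P)$ words. A call of `next` takes $O(1)$ steps and executes at most two jobs. No execution of `job(x)` starts before ticket $x$ is drawn. Some execution of `job(x)` finishes before ticket $x+\Delta$ is drawn, where $\Delta=O(P\log P)$.*

In the *Write-All* problem, $P$ threads have to set $m$ given words to 1, and all threads but one may stop. The *work* is the total number of steps.

**Corollary 5.9 (Write-All).** *With fetch-and-add and compare-and-swap on words of $O(\log(m+P))$ bits, Write-All has a deterministic solution with work $O(m+P\log P)$, in which a thread returns only after all words are set. For $m\ge P$ this is optimal, even among randomized algorithms with arbitrary single-word primitives that face an adaptive scheduler.*

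The proofs are in Appendix A.2.

## 6 Optimal Reclamation

### 6.1 Hazard Pointers

Let there be $n\ge P$ slots in total, each owned by one thread. All threads share a pool of $M\ge16n$ garbage addresses. We cut the tickets of Section 5 into blocks of length $L=M+n+\Delta$. *Period* $e$ is the time during which the most recently drawn ticket $x$ satisfies $\lfloor x/L\rfloor=e$. The tickets of a period have three roles.

- The first $M$ are *sweep tickets*. The holder exchanges its garbage address for one from the pool and frees that one if the previous scan permits.
- The next $n$ are *scan tickets*. Their jobs read one slot each and mark its content in a hash table.
- The last $\Delta$ give the scan time to complete.

The table has $B$ entries, where $B$ is the power of two in $[16M,32M)$. Every period uses a new hash function from a 4-wise independent family with uniform values. Cubic polynomials over a binary field, truncated to $\log_2B$ bits, form such a family [Wegman and Carter 1981]. A collision can delay a free, but it cannot make a free unsafe.

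Figure 2 gives the implementation. A call of `retire` draws tickets until it is rid of one address. After $n$ failures it falls back on the hand-off technique of Herlihy et al. [2005], which makes it wait-free.

```
shared Slot[0..n-1], Pool[0..M-1]              // initially ⊥
shared Box[0..n-1]                             // initially (0,⊥)
shared tagged Seed, Copy[0..n-1], Mark[0..B-1]

protect(a,i): Slot[i] = a            unprotect(i): Slot[i] = ⊥

job(x):
21   e = x div L;  i = (x mod L) - M
22   if not 0 <= i < n: return
23   if Seed.tag < e: agree(Seed, a newly drawn hash function)
24   h = Seed.val;  b = agree(Copy[i], Slot[i])
25   if b != ⊥: agree(Mark[h(b)], true)

retire(a):
26   repeat n times:
27       x = next();  e = x div L;  j = x mod L
28       if j < M:
29           a = SWAP(Pool[j], a)
30           if a == ⊥: return
31           h = Seed.val;  s = Mark[h(a)].tag
32           if s < e-1 and Next <= eL+M: free(a); return
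33   for i = 0..n-1:
34       repeat twice:
35           (c,b) = Box[i]
36           if Slot[i] != a: break
37           if CAS(Box[i], (c,b), (c+1,a)): a = b; break
38       if a == ⊥: return
39   free(a)
```

**Figure 2.** Hazard pointers with a shared scan. Inside `job`, the function `agree` uses the period `e` in place of the round `r`. Its check tests whether period `e` is still running, and a failed check ends only the job.

**Theorem 6.1 (Upper Bound).** *Let $G\ge18n$ and $M=G-2n$. The implementation of Figure 2 satisfies the hazard pointer observer and has garbage bound $G$. It uses $O(G+P\log P)$ words. An announcing call is a single write to a slot of the caller, and `retire` takes $O(n)$ steps in the worst case. The expected amortized time is $O(1+(P\log P)/G)$.*

*If `Mark` may have one word per address, the same time and garbage bounds hold deterministically.*

The implementation never dereferences a retired address and returns nothing to its client. The compositionality theorem of Meyer and Wolff therefore applies. A data structure verified against their hazard pointer observer can use it without a new proof.

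### 6.2 Bounded Observers

A $k$-bounded observer reduces to hazard pointers with $2k$ slots per thread. Thread $t$ computes $C_t$ from its own calls and keeps this set in its slots. It never moves an address from one slot to another, so a scan cannot miss it. Together with Theorem 4.1, this yields our main result.

**Theorem 6.2 (Trade-off).** *Fix a local, non-trivial, $k$-bounded observer, and let $G\ge36kP$. Among its solo-terminating implementations with private announcements and garbage bound $G$, the optimal expected amortized time is*

$$\Theta\!\left(1+\frac{P\log P}{G}\right),$$

*with constants that depend only on $k$. A wait-free implementation attains this bound with the primitives of Section 3.*

For hazard pointers, the restriction on $G$ costs only a constant factor, since the observer itself can force $kP$ addresses to remain garbage. The proofs are in Appendix A.3.

## 7 Related Work

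**Safe memory reclamation.** Observers as SMR specifications are due to Meyer and Wolff [2019], who later built a type system on them [2020]. These works concern correctness and do not study the cost of an implementation. Hazard pointers are due to Michael [2004]. Aghazadeh et al. [2014] and Blelloch and Wei [2020] spread the private scan over many calls. Blelloch and Wei obtain constant expected time for each single operation with pointer-width primitives and $O(P^2)$ garbage. Our time bound is amortized and needs wider words.

Passing protected nodes to their protectors goes back to Herlihy et al. [2005]. Correia et al. [2021] use it to obtain linear garbage with a scan per retirement. Lines 33–39 adapt this technique. Our mark table is a filter with one-sided error in the manner of Bloom [1970]. Schemes in which readers update shared counters are outside the scope of Theorem 4.1. Bencivenga and Woelfel [2026], for example, recycle tags in linear space in this way.

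**Lower bounds for reclamation.** Sheffi and Petrank [2023] show that robustness, easy integration, and wide applicability cannot be combined. Aghazadeh and Woelfel [2015] prove time–space trade-offs for detecting ABAs with bounded objects. Jafarizadeh [2026] determines the number of buffers needed for publication by a direct compare-and-swap. Theorem 4.1 differs in that it gives a superlinear bound on garbage at constant time, with no limit on auxiliary memory.

**Write-All.** Kanellakis and Shvartsman [1992] introduced the problem. The halving scheduler in Theorem 4.1 comes from their work and from Buss et al. [1996]. What we add there is the argument that a free must wait for a complete scan. Anderson and Woll [1997] achieve work $O(mP^\varepsilon)$. Chlebus and Kowalski [2005] use expansion properties to obtain polylogarithmic overhead. Alistarh et al. [2012] achieve $O(m+P\log P\log^2m)$ with randomization and $O(m+P\log^5m\log^2\max(m,P))$ deterministically, by walking a tree of task counts.

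These algorithms need only registers. Corollary 5.9 uses stronger primitives and does not settle the register case. Trying a compare-and-swap twice, as `agree` does, is a known device [Afek et al. 1995]. We have not seen the combination of watchers, requests, and age-dependent quotas before.

## 8 Conclusion and Future Work

Once reclamation is specified by an observer, the specification has a complexity of its own. For non-trivial bounded observers and private announcements, the optimal expected amortized time at garbage bound $G$ is $\Theta(1+(P\log P)/G)$, for all $G$ above a constant multiple of $P$. The logarithm is the price of finishing a scan among threads that may stall.

Our constants are far too large for practice, and we have not implemented the algorithms. We leave open whether the same bound can be reached for every single call, with bounded counters, with threads that join dynamically, or without fetch-and-add.

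## References

Y. Afek, D. Dauber, and D. Touitou. 1995. Wait-free made fast. In *STOC*.

Z. Aghazadeh, W. Golab, and P. Woelfel. 2014. Making objects writable. In *PODC*.

Z. Aghazadeh and P. Woelfel. 2015. On the time and space complexity of ABA prevention and detection. In *PODC*. arXiv:1507.02722.

D. Alistarh, M. A. Bender, S. Gilbert, and R. Guerraoui. 2012. How to allocate tasks asynchronously. In *FOCS*.

R. J. Anderson and H. Woll. 1997. Algorithms for the certified Write-All problem. *SIAM J. Comput.* 26(5).

D. Bencivenga and P. Woelfel. 2026. Making history-independence-preserving LL/SC swappable. arXiv:2611.33067.

G. E. Blelloch and Y. Wei. 2020. Concurrent reference counting and resource management in wait-free constant time. arXiv:2002.07053.

B. H. Bloom. 1970. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM* 13(7).

J. F. Buss, P. C. Kanellakis, P. L. Ragde, and A. A. Shvartsman. 1996. Parallel algorithms with processor failures and delays. *J. Algorithms* 20(1).

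B. S. Chlebus and D. R. Kowalski. 2005. Cooperative asynchronous update of shared memory. In *STOC*.

A. Correia, P. Ramalhete, and P. Felber. 2021. OrcGC: Automatic lock-free memory reclamation. In *PPoPP*.

O. Gabber and Z. Galil. 1981. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.* 22(3).

M. Herlihy, V. Luchangco, P. Martin, and M. Moir. 2005. Nonblocking memory management support for dynamic-sized data structures. *ACM Trans. Comput. Syst.* 23(2).

S. Hoory, N. Linial, and A. Wigderson. 2006. Expander graphs and their applications. *Bull. AMS* 43(4).

I. Jafarizadeh. 2026. What does a paused writer cost? Exact space bounds for direct CAS publication. arXiv:2612.32075.

P. C. Kanellakis and A. A. Shvartsman. 1992. Efficient parallel algorithms can be made robust. *Distributed Computing* 5(4).

R. Meyer and S. Wolff. 2019. Decoupling lock-free data structures from memory reclamation for static analysis. *PACMPL* 3(POPL). arXiv:1810.10807.

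R. Meyer and S. Wolff. 2020. Pointer life cycle types for lock-free data structures with memory reclamation. *PACMPL* 4(POPL). arXiv:1910.11714.

M. M. Michael. 2004. Hazard pointers: Safe memory reclamation for lock-free objects. *IEEE Trans. Parallel Distrib. Syst.* 15(6).

G. Sheffi and E. Petrank. 2023. The ERA theorem for safe memory reclamation. In *PODC*. arXiv:2211.04351.

M. N. Wegman and J. L. Carter. 1981. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.* 22(3).

## A Proofs

### A.1 Proof of the Lower Bound (Section 4)

**Proof of Theorem 4.1.** Let $d=\lfloor\log_2(P/2)\rfloor$. Choose $2^d$ threads as *readers*. The other threads, at least $P/2$ of them, are *workers*. Readers take no steps. Workers call `retire` over and over.

The computation consists of phases. Each new call retires an address that has not been garbage at any time in the current phase.

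*Claim.* As long as some reader's set $A_t$ has not been accessed in the current phase, no address retired in this phase is freed.

Suppose such an address $a$ is freed. At the start of the phase, insert a solo run of $t$ that completes the announcing calls provided by non-triviality for $t$ and $a$. This run modifies only $A_t$. The workers do not access $A_t$ before the free, so with the same coin flips they take the same steps and free $a$. Now $t$ defers $a$, and the observer is violated. This proves the claim.

Hence at most $G$ calls are invoked in a phase while some $A_t$ remains unaccessed.

At the start of a phase, declare the sets $A_t$ of all readers *hidden*. Repeat the following $d$ times.

1. Run each worker alone, invoking new calls as needed, until its next step would access a hidden set. This happens with probability one, because calls terminate and at most $G$ of them can be invoked.
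2. Choose the half of the hidden sets at which the most workers aim. Let these workers, at least $P/4$ of them, take one step. The chosen sets cease to be hidden.

Then the phase ends, with one set still unaccessed. It has at most $G$ invocations and at least $dP/4$ steps. Running $j$ phases gives $jdP/4\le TjG+c$. The theorem follows as $j$ grows. ∎

### A.2 Proofs for the Job Stream (Section 5)

**Proof of Lemma 5.1.** For every perfect square $N$ there is an explicit 8-regular multigraph on $N$ vertices whose non-trivial eigenvalues are at most $5\sqrt2$ in absolute value [Gabber and Galil 1981; Hoory et al. 2006, Theorem 8.2]. Take a fixed power of it whose normalized adjacency matrix $A$ has non-trivial eigenvalues at most $1/8$ in absolute value. The vector $A\mathbf 1_S$ has sum $|S|$ and is supported on the neighborhood $\Gamma(S)$. By Cauchy–Schwarz,

$$|S|^2\le|\Gamma(S)|\cdot\|A\mathbf 1_S\|^2\le|\Gamma(S)|\left(\frac{|S|^2}N+\frac{|S|}{64}\right)\le|\Gamma(S)|\,\frac{|S|}{32}.\qquad∎$$

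We use two observations throughout.

- **(O1)** Every `CAS` in `agree` follows a check. So if a call of level $r$ attempts such a `CAS`, everything it did before that check took place in round $r$.
- **(O2)** A request stored for ticket $x$ names a ticket of level at most $\mathrm{lvl}(x)-2$. This follows by induction from Lines 3 and 15.

**Proof of Lemma 5.3.**

*Ad 1.* Every successful `CAS` strictly increases the tag, and no tag exceeds the current round. So there is at most one value per tag, and a word never returns to an earlier content.

Consider an `agree` of level $r$ that completes in round $r$. If it reads tag $r$ or one of its two `CAS` operations succeeds, we are done. Otherwise both fail. The first failure shows that the content seen by the second read was written after the first read. The second failure shows that another call replaced this content. That call read the content and then passed its check, both in round $r$. Hence it has level $r$ and wrote tag $r$.

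*Ad 2.* Tickets that share a word differ in level by a multiple of $H+2$. By Line 5, a mark on behalf of $x$ has a tag between $\mathrm{lvl}(x)$ and $\mathrm{lvl}(x)+H$. So the marks of earlier users of `Done[x]` have tags below $\mathrm{lvl}(x)$, and later users have not been drawn yet. The next request stored in the word `Req[x]` is posted no earlier than round $\mathrm{lvl}(x)+H+1$.

*Ad 3.* Only one of the tickets sharing `Lead[y]` passes the age test at level $r$. By Part 1, all the calls in question obtain the same position $p$. It was proposed by the unique call of level $r$ with position $p$, which helps only $y$. That call found `Pin[p]` to be zero in round $r$, and reset the counters before proposing $p$.

A call of a lower level modifies these counters only while holding a pin on $p$, and only after passing a check while holding that pin. Such a pin was taken before round $r$. It was therefore released before `Pin[p]` was found to be zero.

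*Ad 4.* At most $P$ calls are pending when round $r$ ends. Any other call of level $r$ has either completed Line 6, which settles its ticket, or aborted in Line 9 during round $r$.

Calls of level $r$ pin a position other than their own only after its owner has passed Line 9. So an abort in Line 9 is caused by a call of a lower level. At most $P$ such calls are pending when round $r$ begins. From then on each of them holds a pin on at most one position, because there is a check between Lines 9 and 12. Distinct tickets of level $r$ have distinct positions, so at most $P$ of them abort in this way. ∎

**Proof of Lemma 5.5.** We count the increments of `Tail` in round $r$.

- A call of a lower level causes at most one before it aborts. This gives $P$.
- Line 3 posts only for open tickets of level $r-1$. There are at most $2P$ of them, and each occurs $D$ times among the wards. This gives $128DP$.
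- Only tickets that were open at the end of round $r-1$ are helped. By Lemma 5.3(3), at most $16w_r(y)=32w_{r-1}(y)$ calls are admitted for $y$. So at most $32\Psi_{r-1}\le512P$ calls are admitted, and each posts at most $8(D+2)$ requests.

The sum is at most $2^{14}DP\le N$. Hence the positions obtained from `Tail` in round $r$ are pairwise distinct. By (O1), a position obtained by a call of level $r$ after the round has ended leads to no write. The first claim now follows from Lemma 5.3(1).

If $r-\mathrm{lvl}(y)>H$, then $w_{r-1}(y)\ge2^H>16P$. So $y$ was settled at the end of round $r-1$. ∎

**Proof of Lemma 5.6.** In this proof, *open* and *settled* refer to the end of round $r$. Lemma 5.5 applies to all rounds up to $r$. Ratios of weights do not depend on the round.

By (O1) and Lemma 5.3(3), a ticket $y$ can have been settled in two ways.

- *Directly*, in Line 6. Then the call that drew $y$ completed Lines 2–5 in round $\mathrm{lvl}(y)$.
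- *By helpers* of some level $s\le r$, in Line 16. Then at least $8w_s(y)$ calls completed Line 15 for $y$ in round $s$.

Call a level $s$ *full* if it contains at least $16w_s(z)$ carriers of $z$.

*Some level up to $r+1$ is full.* Let $y$ be a settled watcher of $z$, so $\mathrm{lvl}(y)=\mathrm{lvl}(z)+1$. If $y$ was settled directly, its call found $z$ unmarked. It created $64=16w_{\mathrm{lvl}(y)+1}(z)$ carriers of $z$ at level $\mathrm{lvl}(y)+1$. If $y$ was settled by helpers of level $s$, they created at least $64w_s(y)=16w_{s+1}(z)$ carriers of $z$ at level $s+1$.

*Roots.* Let $s^*$ be the largest full level up to $r+1$. If a carrier of $z$ at some level $s$ is rejected, then $16w_s(z)$ carriers of that level were admitted, so the level is full. This has two consequences. No carrier of a level in $(s^*,r+1]$ is rejected. Moreover, level $s^*$ contains $16w_{s^*}(z)$ carriers that are not rejected. Call them *roots*. Together they weigh 16 times as much as $z$.

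*Heirs.* Let $x$ be a settled carrier of $z$ that was not rejected. Fix one way in which it was settled.

- Suppose $x$ was settled directly. Its call read the request for $z$ and passed Line 5, since $z$ is open. It was admitted and posted eight requests for $z$ as the last item of Line 15. Their carriers are the *heirs* of $x$. They have level $\mathrm{lvl}(x)+1$ and weigh four times as much as $x$.
- Suppose $x$ was settled by helpers of level $s$. By Lemma 5.3(2), they found `request(x)` to be $z$. For this item of Line 15 they created at least $64w_s(x)$ carriers of $z$ at level $s+1$. These are the heirs of $x$. They weigh at least 32 times as much as $x$.

The heirs of $x$ have levels in $(\mathrm{lvl}(x),r+1]$. Each heir stems from one posting, and that posting determines $x$. So distinct tickets have disjoint sets of heirs.

Start with the roots and repeatedly replace a settled ticket by its heirs. No rejected ticket occurs, and no ticket occurs twice. The process ends because levels increase and never exceed $r+1$. The total weight never decreases. What remains is a set of open carriers of the required weight. ∎

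**Proof of Lemma 5.7.** We proceed by induction. Lemma 5.3(4) gives $\Psi_0\le2P$. Assume the bound up to $r$. Let $U$ be the set of tickets of level at most $r$ that are open at the end of round $r$. Let $V$ be the set of tickets of level $r+1$ that are open at the end of round $r+1$. Writing $w$ for $w_{r+1}$, we have

$$w(U)=2\Psi_r,\qquad w(V)\le2P .$$

We divide the tickets $z$ counted by $\Psi_{r+1}$ into three classes.

*Case 1: $z$ has level $r$ or $r+1$.* By Lemma 5.3(4), these tickets weigh at most $4P+2P=6P$.

*Case 2: $z$ has a lower level and all its watchers are in $U$.* Let $S$ be the set of such tickets on one level. We have $|S|\le2P\le N/64$. By Lemma 5.1, the next level contains at least $16|S|$ tickets of $U$, each half as heavy as a ticket of $S$. Summing over the levels, this class weighs at most $w(U)/8$.

*Case 3: $z$ has a lower level and a watcher that is settled at the end of round $r$.* We show that the carriers of $z$ in $U\cup V$ weigh at least $8w(z)$.

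Consider a carrier of $z$ of level $r+1$ that is not in $V$. By (O2), it was settled directly. Since $z$ is open, its call passed Line 5. So it was either rejected, or it was admitted and completed Line 16 in round $r+1$. Fewer than $8w(z)$ such carriers were admitted. Otherwise one of them would have passed the test in Line 16 and settled $z$.

- If some carrier of $z$ of level $r+1$ is rejected, then $16w(z)$ were admitted. More than $8w(z)$ of them lie in $V$, and each has weight 1.
- If none is rejected, take the carriers provided by Lemma 5.6. They weigh at least $16w(z)$, and each lies in $U$ or has level $r+1$. Those outside $U\cup V$ weigh less than $8w(z)$.

This proves the claim. A ticket is a carrier of at most one $z$, so the third class weighs at most $(w(U)+w(V))/8$.

Altogether,

$$\Psi_{r+1}\le6P+\frac{2\Psi_r}8+\frac{2\Psi_r+2P}8\le\frac{\Psi_r}2+7P\le16P.\qquad∎$$

**Proof of Theorem 5.8.** The bounds on steps and words can be read off Figure 1. By Line 1 and (O2), jobs are executed only for tickets already drawn.

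When ticket $x+\Delta$ is drawn, round $r=\mathrm{lvl}(x)+H$ has ended. We have $w_r(x)=2^H>16P$, so $x$ is settled by Lemma 5.7. The call that settled $x$ had completed `job(x)` in Line 2 or Line 14. ∎

**Proof of Corollary 5.9.** Let `job(x)` set the $x$-th word if $x<m$ and do nothing otherwise. Every thread calls `next` until it obtains a ticket of at least $m+\Delta$. By Theorem 5.8, all words are set by then. There are at most $m+\Delta+P$ calls of $O(1)$ steps each, so all stored numbers have $O(\log(m+P))$ bits.

For optimality, $m$ steps are clearly needed. Now declare $2^d$ of the words hidden, where $d=\lfloor\log_2P\rfloor$. A thread that runs alone must eventually access a hidden word. The halving scheduler of Appendix A.1, with all threads as workers, therefore forces $dP/2$ steps. ∎

### A.3 Proofs for the Reclamation Algorithm (Section 6)

**Proof of Theorem 6.1.**

*Garbage, space, and worst-case time.* Every garbage address is in exactly one place: the variable `a` of a pending `retire`, an entry of `Pool`, or an entry of `Box`. So only garbage is freed, and there are at most $P+M+n\le G$ garbage addresses. The bounds on words and worst-case steps follow from Figure 2 and Theorem 5.8.

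*The scan.* Let $\tau_e$ be the moment at which the first scan ticket of period $e$ is drawn. Lemma 5.3(1) and (O1) hold for periods, with the same proofs. By Theorem 5.8, if period $e$ ends, then each of its scan jobs has an execution that lies entirely within the period. No check fails in such an execution. So the following hold from the end of period $e$ until $\tau_{e+1}$.

- `Seed` has tag $e$ and holds a function $h_e$ drawn in period $e$ after $\tau_e$.
- Each `Copy[i]` has tag $e$ and holds a value $b_{e,i}$ read from `Slot[i]` in period $e$ after $\tau_e$.
- The entries of `Mark` with tag $e$ are exactly the entries $h_e(b_{e,i})$ with $b_{e,i}\ne\bot$. All others have smaller tags.

*The sweep.* Call a sweep ticket of period $e$ *timely* if, before $\tau_e$, its holder obtains $\bot$ in Line 29 or evaluates the test in Line 32. A free in Line 32 requires a timely ticket, because `Next` is read last.

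Suppose a timely ticket of period $e$ extracts $a\ne\bot$ from `Pool[j]`. Each period has only one ticket for this entry, so $a$ was deposited with a sweep ticket of an earlier period. In particular $e\ge1$. The depositor already held $a$ when it drew that ticket. Hence

$$a\text{ has been garbage without interruption since before }\tau_{e-1}.\tag{1}$$

Any later deposit of $a$ uses a ticket drawn after this extraction. So the timely tickets of one period extract pairwise distinct addresses.

*Safety.* Call a garbage address *cleared at $i$* if `Slot[i]` has held a different value at some time since its latest retirement. An address that the observer defers on account of slot $i$ has been in that slot since before the retirement. So it suffices to show that every freed address is cleared at all slots.

Consider a free in Line 32. The entry $h_{e-1}(a)$ has a tag below $e-1$, so $b_{e-1,i}\ne a$ for all $i$. By (1), $a$ is cleared at all slots.

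For Line 39 we maintain an invariant. The address in `Box[i]`, and the address held at the start of iteration $i$ of Line 33, are cleared at all slots below $i$. We show that an address held at the end of iteration $i$ is also cleared at $i$.

- If the loop is left in Line 36, this is immediate.
- If the `CAS` succeeds with $b\ne\bot$, the counter in `Box[i]` shows that $b$ was in the box when Line 36 found $a\ne b$ in the slot. So $b$ is cleared at $i$.
- If both attempts fail, another call replaced the pair seen by the second read. That pair was written after the first read. The other call read it and then found the address it was holding in `Slot[i]`. Our call held $a$ at that time, so the two addresses differ, and $a$ is cleared at $i$.

*Collisions.* Let $X_e$ be the set of garbage addresses at time $\tau_e$. Then $|X_e|\le M+2n\le9M/8$. Call a hash function *bad* if more than $M/4$ pairs from $X_e$ collide under it.

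For a function drawn after $\tau_e$, the number of colliding pairs has expectation at most $|X_e|^2/(2B)\le M/25$. By 4-wise independence, the collision events are pairwise independent. So the variance is also at most $M/25$. By Chebyshev's inequality, the function is bad with probability at most

$$\frac{M/25}{(M/4-M/25)^2}<\frac1M .$$

The scheduler may choose $h_e$ among the functions drawn for period $e$ during that period. Each thread draws at most one, by Line 23 and Lemma 5.3(1). Conditioned on the computation up to $\tau_e$, the probability that any of them is bad is therefore at most $P/M\le1/16$.

*Progress of a sweep.* Suppose $h_e$ is not bad and $\tau_{e+1}$ occurs. An entry to which $\lambda$ addresses hash satisfies $\lambda\le1+\binom\lambda2$. At most $n$ entries have tag $e$, so at most $n+M/4$ addresses of $X_e$ hash to them. At most $P$ sweep tickets of period $e+1$ are not timely. By (1) and the distinctness of extracted addresses, at least

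$$M-P-n-M/4\ \ge\ M/2$$

of them lead to a return in Line 30 or Line 32. Each is then the last ticket of its call. The same count holds for period 0 if $\tau_0$ occurs, because its timely tickets extract $\bot$.

*Amortized time.* Let the scheduler make at most $q$ calls. Let $J$ be the number of moments $\tau_e$ that occur. It is bounded, since a call draws at most $n$ tickets. Let $J'$ be the number of periods in which a bad function is drawn. We have shown

$$\mathbb E[J']\le\mathbb E[J]/16\qquad\text{and}\qquad(J-J')\,M/2\le q .$$

Hence $\mathbb E[J]\le3q/M$.

If $J=0$, every call draws at most one ticket. Otherwise at most $JL+M\le2JL$ tickets are drawn. The expected number of tickets is thus at most $q+6qL/M$. Each costs $O(1)$ steps. Lines 33–39 cost $O(n)$ steps and are reached only by a call that has drawn $n$ tickets. Since $M\ge8G/9$, the amortized time is

$$O(L/M)=O\big(1+(P\log P)/G\big).$$

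Finally, if `Mark` has one word per address, use the identity as the hash function. It is never bad, so the bounds hold in every computation. ∎

**Proof of Theorem 6.2.** The lower bound follows from Theorem 4.1 and from $T\ge1$.

For the upper bound, give each thread $2k$ slots and use `retire` from Figure 2 with $n=2kP$. Consider an announcing call of thread $t$. Let $\sigma_1$ be the sequence of its announcing events up to entering this call, and let $\sigma_2$ be $\sigma_1$ followed by the exit. For each address of $C_t(\sigma_2)$ that is in none of its slots, $t$ writes this address to a slot whose content is not in $C_t(\sigma_1)\cup C_t(\sigma_2)$.

Such a slot exists. The union has at most $2k$ elements, one of them is missing from the slots, and no address is stored twice. The call performs at most $k$ writes, all to slots of $t$.

By Definition 3.2(2), addresses join $C_t$ only when a call exits, and by then they are in a slot. A slot is not overwritten while its content is in $C_t$. So an address stays in one slot for as long as it stays in $C_t$.

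Suppose $t$ defers $a$. By Definition 3.2(1), $a$ has been in $C_t$ ever since its latest retirement. Hence there is a slot at which $a$ is not cleared. The proof of Theorem 6.1 shows that $a$ is not freed. So the implementation satisfies the observer, and the bounds of Theorem 6.1 apply because $G\ge36kP=18n$. ∎
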